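\documentclass[journal,onecolumn]{IEEEtran}
\usepackage{amsmath,amssymb,amsthm,cite}
\theoremstyle{definition}
\newtheorem{lemma}{Lemma}
\newtheorem{theorem}{Theorem}
\newtheorem{corollary}{Corollary}
\newcommand{\prob}{\mathbb{P}}
\newcommand{\Ex}{\mathbb{E}}
\newcommand{\R}{\mathbb{R}}
\newcommand{\Hip}{\mathcal{H}}
\newcommand{\N}{\mathcal{N}}
\newcommand{\C}{\mathbf{C}}
\newcommand{\I}{\mathbf{I}}
\newcommand{\Csh}{\mathcal{C}_{\rm sh}}
\newcommand{\Cany}{\mathcal{C}_{\rm all}}
\newcommand{\Neff}{N_{\rm eff}}
\newcommand{\ve}[1]{\boldsymbol{#1}}

\begin{document}
\title{On the cost of false alarm control for sum-based distributed tests with unknown Gaussian correlation}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\begin{abstract}
The L-MP detector of Maya and Rey Vega adds local statistics over a network of $N$ sensors and compares the sum with a threshold. The sum can be computed without knowing the spatial correlation, but the threshold cannot. We determine what this costs in the Gaussian shift-in-mean problem, over all tests that decide from $K$ thresholded sums of arbitrary local functions. The false alarm probability must be at most a fixed $\alpha$ over a class of correlation matrices. Detection is evaluated for independent sensors with signal-to-noise ratio $\delta$ per sensor, as $N\to\infty$. With known correlation, $\delta$ of order $N^{-1/2}$ suffices. For exponentially correlated shadowing with unknown, possibly coincident, sensor positions and $\delta=N^{-\kappa}$, $0<\kappa<1/2$, the best detection probability with one sum tends to $\min(1,\alpha/\kappa)$. Thus, for $\alpha<1/2$, the exponent of reliable detection is the false alarm probability itself. For arbitrary correlation and $\alpha<1/2$, the critical $\delta$ with one sum is $(\log N)^{-1+o(1)}$. With $K\ge2$ sums and $\alpha\le1/16$ it is of order $\sqrt{d/N}\,\alpha^{-1/d}$ in both classes, where $d=\min(K-1,\lceil\log(1/\alpha)\rceil)$. The converses hold for any number of samples. The matching one-sum tests use a shared random seed and $O(\log N)$ samples per node, and the $K$-sum test uses at most $K+1$ samples.
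\end{abstract}

\section{Introduction}
A sensor network without a fusion center can reach a common decision by consensus \cite{xiao}. Each node computes a number, the network adds these numbers, and all nodes compare the result with a threshold. Every such run consumes energy and bandwidth, so detectors that need only one are attractive.

Maya and Rey Vega \cite{maya} studied one such detector, the L-MP test, which adds the logarithms of the local generalized likelihood ratios (GLR). They derived its asymptotic distribution and showed that it can outperform the much more expensive global GLR test. In their spectrum sensing application they stress the case of an unknown covariance matrix, since nodes may not know each other's positions. However, the null distribution in their Lemma 1 depends on that matrix. One run suffices to compute the statistic, but the network still needs a threshold that guarantees a prescribed false alarm probability. We ask how far any redesign of the local statistics can overcome this difficulty.

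\subsection{Previous results in the literature}
Sums of local statistics under unknown dependence have mostly been studied as rules for combining $p$-values. Heavy-tailed summands reduce the sensitivity to dependence, as in the Cauchy \cite{liu}, harmonic mean \cite{wilson} and stable \cite{ling} combination tests. Their guarantees mainly concern vanishing levels \cite{liu,gui} or mixing conditions \cite{ling}. Merging rules valid under all joint distributions, and the price of that validity, are studied in \cite{vovk,chen}. Minimax bounds for combining \emph{independent} studies are given in \cite{szabo}.

The closest work is by Ota \cite{ota}, who also fixes the level and lets $N$ grow. For one-sided $p$-values with a common Gaussian correlation $\rho\to0$, he shows that the Cauchy test is asymptotically exact if and only if $\rho\log^3N\to0$, and he recalibrates it. The cause is a random drift of the truncated mean of the summands. That analysis concerns one statistic and one family of matrices. We are not aware of an earlier bound on the power of all additive tests at a fixed level under unknown Gaussian correlation, or of a bound in terms of the number of sums.

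\subsection{Contributions and results}
We allow each node any function of its data. The functions may differ between nodes and may depend on a shared seed and on earlier comparisons. In the Gaussian model of Sec.~II, at a fixed level $\alpha$ and as $N\to\infty$, we obtain the following results. The achievability parts of the first two need $O(\log N)$ samples per node.
\begin{itemize}
\item For the shadowing model of \cite{maya} with unrestricted positions, we find the exact limiting receiver operating characteristic (ROC) of one-sum tests (Theorem \ref{th:sh}). For $\alpha<1/2$, the signal-to-noise ratio (SNR) needed for reliable detection falls as $N^{-\alpha+o(1)}$ instead of $N^{-1/2}$.
\item For arbitrary correlation it falls only as $(\log N)^{-1+o(1)}$ (Theorem \ref{th:all}). The converse covers every additive combination of $p$-values, however it is calibrated.
\item For every fixed $K\ge2$ and $\alpha\le1/16$ we find the required SNR up to universal constants (Theorem \ref{th:K}). Order $\log(1/\alpha)$ thresholded sums are necessary and sufficient to come within a constant factor of the L-MP test with known correlation.
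\end{itemize}

The converses start from a reduction showing that, for every additive statistic, the dependence structures we use act as a random drift. Its proof follows the truncation and concentration function method of Kolmogorov's uniform limit theorems \cite{arak}. We then choose the dependence so that the drift has a prescribed type of law whatever the local functions are. For shadowing, clusters with power-law sizes turn the drift into a LePage series \cite{lepage}, which is stable. The optimal one-sum test uses the same stable laws as a dither. It combines sign hashing \cite{charikar} with skewed stable projections, known from data stream algorithms \cite{indyk,li}.

Sec.~II gives the model and Sec.~III the statistics. Sec.~IV contains the main results, which Sec.~V applies to spectrum sensing. Sec.~VI concludes. The longer proofs are in the appendices.

\subsubsection*{Notation}
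We write $\nu\phi=\int\phi\,d\nu$, and $\gamma=\N(\ve0,\I_L)$. For functions on $\R^L$, $\|\cdot\|_q$ is the norm of $L^q(\gamma)$; for random variables it is the usual $L^q$ norm. The Euclidean norm is $|\cdot|$ and the Frobenius norm is $\|\cdot\|_F$. Logarithms are natural unless a base is shown. The letter $c$ denotes positive constants that may change from line to line. Limits are for $N\to\infty$, and $L$ may depend on $N$.

\section{Model}
The network observes $L$ independent vectors with law $\N(\ve\mu,\C)$, and node $k\in[1:N]$ sees their $k$-th entries. The test is
\begin{equation}
\Hip_0:\ve\mu=\ve0,\qquad \Hip_1:\ve\mu\ne\ve0 .
\end{equation}
The variances are known and equal to one. After a fixed orthogonal transformation in time, the data become independent vectors
\[
\ve x\sim\N(\ve h,\C),\qquad \ve u(1),\dots,\ve u(L-1)\sim\N(\ve0,\C),\qquad \ve h=\sqrt L\,\ve\mu .
\]
Node $k$ holds $z_k=(x_k,u_k(1),\dots,u_k(L-1))$. We call the $u_k(l)$ residuals. The SNR per sensor is $|\ve h|^2/N$.

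The matrix $\C$ is only known to lie in one of two classes. The class $\Cany$ contains all correlation matrices. The class $\Csh$ is the closure of the set of matrices
\[
C_{ij}=e^{-|p_i-p_j|/d_0},\qquad p_1,\dots,p_N\in\R^2,
\]
which is the shadowing model of \cite[Sec.~V]{maya} with unrestricted positions. It contains $\I_N$, and every matrix describing groups of co-located sensors that are independent of each other.

A \emph{$K$-sum test} has $K$ runs. In each run, node $k$ computes a real measurable function $f_k$ of $z_k$, of a shared random seed independent of the data, and of the earlier output bits. The output bit is $1\{\sum_kf_k>0\}$. The decision is a function of the $K$ bits and the seed. Thresholds can be absorbed in $f_1$, so Algorithm 1 of \cite{maya} with exact consensus is a one-sum test. Note that $K$ counts comparisons: reading one sum to $r$ bits by bisection counts as $r$. Some such convention is needed, since one exact real number could encode all the data.

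The optimal ROC is
\begin{equation}
R_K(\alpha,\delta,\mathcal C)=\sup\ \inf_{|\ve h|^2\ge N\delta}\prob_{\ve h,\I_N}(\text{decide }\Hip_1),
\end{equation}
where the supremum is over $K$-sum tests with $\prob_{\ve0,\C}(\text{decide }\Hip_1)\le\alpha$ for all $\C\in\mathcal C$. Detection is required only at $\C=\I_N$. Our converses therefore also hold when it is required over any set of matrices containing $\I_N$.

\section{Statistics under study}
\subsection{A brief review of the L-MP test}
In this model $2\log T_\text{L-MP}=|\ve x|^2$. Its centered version $T_{\rm MP}=\sum_k(x_k^2-1)$ satisfies
\begin{equation}\label{eq:mp}
\Ex T_{\rm MP}=|\ve h|^2,\qquad {\rm Var}\,T_{\rm MP}\le2\|\C\|_F^2+4\|\C\|_F|\ve h|^2 .
\end{equation}
Let $\Neff=N^2/\|\C\|_F^2$. If $\C$ is known, a threshold of order $\|\C\|_F$ gives reliable detection when $\delta\sqrt{\Neff}\to\infty$. Over either class, however, $\|\C\|_F$ ranges from $\sqrt N$ to $N$.

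\subsection{A dithered statistic}
Fix $a\in(0,1/2)$ and put $\beta=1/(1-a)\in(1,2)$. A standard stable variable $\xi$ of index $\beta$ and skewness $\zeta\in[-1,1]$ has characteristic function $\exp\{-|s|^\beta(1-i\zeta\,{\rm sgn}(s)\tan\frac{\pi\beta}2)\}$. Its density is at most $1$ by Fourier inversion, and \cite{zolotarev}
\begin{equation}\label{eq:pos}
\prob(\xi>0)=\frac12+\frac1{\pi\beta}\arctan\Big(\zeta\tan\frac{\pi\beta}2\Big)\ge1-\frac1\beta=a,
\end{equation}
with equality for $\zeta=1$.

Node $k$ forms a label $\sigma_k\in\{\pm1\}^m$ from the signs of its first $m$ residuals. The seed provides independent standard stable variables $\xi_v$, $v\in\{\pm1\}^m$, with $\zeta=1$. For a weight $w>0$, the test decides $\Hip_1$ when
\begin{equation}
T_{\rm D}=\sum_{k=1}^N\big(x_k^2-1+w\,\xi_{\sigma_k}\big)>0 .
\end{equation}
Let $n_v$ be the number of nodes with label $v$, and $\|n\|_\beta=(\sum_vn_v^\beta)^{1/\beta}$. By stability, given the data,
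\begin{equation}\label{eq:dith}
T_{\rm D}\overset{d}{=}T_{\rm MP}+w\|n\|_\beta\,\xi .
\end{equation}
Correlated nodes tend to share labels, so the dither grows with the correlation although no node estimates it. By (\ref{eq:mp})--(\ref{eq:dith}):
\begin{enumerate}
\item[(D1)] If $w\|n\|_\beta/\|\C\|_F\to\infty$ in probability uniformly over a class, the false alarm probability tends to $a$ uniformly over that class.
\item[(D2)] If $(w\|n\|_\beta+\|\C\|_F)/(N\delta)\to0$ in probability, the detection probability tends to $1$ uniformly over $|\ve h|^2\ge N\delta$.
\end{enumerate}

\subsection{A self-normalized statistic}
With several runs we adapt cell averaging \cite{finn}, using sample splitting as in \cite{kim}. The vectors $\ve x^\pm=(\ve x\pm\ve u(1))/\sqrt2$ are independent with law $\N(\ve h/\sqrt2,\C)$. Define the sums
\[
U_0=\langle\ve x^+,\ve x^-\rangle,\qquad U_j=\langle\ve x^+,\ve u(j+1)\rangle,\quad j\in[1:d].
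\]
The first $d$ runs give the signs of $U_1,\dots,U_d$. Once these are known,
\begin{equation}
T_{\rm SN}=U_0-\frac\lambda d\sum_{j=1}^d|U_j|
\end{equation}
is itself a sum of local terms, and run $d+1$ tests $T_{\rm SN}>0$. Under $\Hip_0$ and given $\ve x^+$, the variables $U_0,\dots,U_d$ are iid centered Gaussians, with almost surely positive variance. Hence the false alarm probability is the same for all $N$ and $\C$. With standard Gaussians $G_j$, the volume of the $\ell_1$ ball gives
\begin{equation}\label{eq:sn}
P_{\rm fa}=\prob\Big(\sum_{j=1}^d|G_j|<\frac{dG_0}\lambda\Big)\le\frac{(2d/\lambda)^d\,\Ex|G_0|^d}{(2\pi)^{d/2}\,d!}\le\Big(\frac{e\sqrt d}\lambda\Big)^d .
\end{equation}

\section{Asymptotic performance analysis}
\subsection{Theoretical results for general local functions}
An \emph{orthant} is a product of $K$ sets, each of the form $(t,\infty)$, $[t,\infty)$, $\R$ or $\emptyset$. Given $f_k:\R^L\to\R^K$, an orthant $O$ and a probability measure $\nu$ on $\R^L$, let
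\[
\Phi(\nu)=\nu^{\otimes N}\Big(\sum_kf_k(z_k)\in O\Big).
\]
A random probability measure $\nu$ is \emph{$\epsilon$-close} if
\begin{equation}\label{eq:close}
\Ex|\nu\phi-\gamma\phi|\le\epsilon(\gamma\phi+1/N)\quad\text{for all measurable }\phi:\R^L\to[0,1].
\end{equation}
The next lemma, proved in Appendix A, says that such a measure affects $\Phi$ only through a linear drift. No moment assumption is made on the $f_k$.

\begin{lemma}\label{lem}
For every $K$ and $\eta>0$ there is $\epsilon\in(0,1)$ with the following property. For all $N$, $L$, $f_1,\dots,f_N$ and $O$, there are a bounded $g:\R^L\to\R^K$ with $\gamma g=0$ and $\gamma|g|^2\le K$, and a random orthant $\mathcal O$ independent of $Z\sim\N(0,\gamma(gg^T))$, such that $H(y)=\prob(y+Z\in\mathcal O)$ satisfies
\begin{enumerate}
\item[i)] $|H(y)-H(y')|\le\eta$ whenever $|y-y'|\le\epsilon$;
\item[ii)] $\Ex|\Phi(\nu)-H(\sqrt N\,\nu g)|\le\eta$ for every $\epsilon$-close $\nu$.
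\end{enumerate}
\end{lemma}

We apply the lemma under both hypotheses. Under $\Hip_1$, let $\C=\I_N$ and $h_k=\pm\sqrt\delta$ with independent uniform signs. The $z_k$ are then iid with a law $\nu_1$ whose density with respect to $\gamma$ is
\[
\ell=e^{-\delta/2}\cosh(\sqrt\delta\,x)=\sum_{j\ge0}\delta^j\,{\rm He}_{2j}(x)/(2j)!,
\]
where ${\rm He}_j$ are the Hermite polynomials. Gaussian hypercontractivity \cite{janson} states that $\|P\|_q\le(q-1)^{j/2}\|P\|_2$ for $P$ in the $j$-th chaos and $q\ge2$. Therefore
\begin{equation}\label{eq:ell}
\|\ell-1\|_q\le\sum_{j\ge1}\frac{(q\delta)^j}{\sqrt{(2j)!}}\le q\delta\qquad(q\ge2,\ q\delta\le1).
\end{equation}
For $q=\log N$ and $0\le\phi\le1$ we have $\|\phi\|_{q/(q-1)}\le(\gamma\phi)^{1-1/q}\le e(\gamma\phi+1/N)$. By H\"older's inequality, if $\delta\log N\to0$ then $\nu_1$ is eventually $\epsilon$-close for every $\epsilon$.

Under $\Hip_0$ we use random measures
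\begin{equation}\label{eq:null}
\nu_0=\gamma+\sum_jw_j(\pi_j-\gamma),\qquad w_j\ge0,\quad\sum_jw_j\le\epsilon/2,
\end{equation}
where the $\pi_j$ are random probability measures, independent of the weights, with $\Ex\pi_j=\gamma$. Such a $\nu_0$ is $\epsilon$-close by the triangle inequality. We call it a \emph{null prior for $\mathcal C$} if $\Ex\nu_0^{\otimes N}$ is a mixture of the laws $\prob_{\ve0,\C}$, $\C\in\mathcal C$. For example, let $\pi_j$ be the point mass at $W_j$, with $W_j$ iid of law $\gamma$. Each sensor then joins a co-located group $j$ with probability $w_j$ and is otherwise isolated. This \emph{cluster prior} is a null prior for $\Csh$.

\begin{corollary}\label{cor}
Fix $K$ and $\Lambda$, and let $\delta\log N\to0$. Suppose that for every $\eta>0$, with $\epsilon$ from Lemma \ref{lem}, and for all large $N$, there is one null prior for $\mathcal C$ such that
\begin{equation}\label{eq:goal}
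H(y_1)\le\Lambda\,\Ex H(y_0)+c\eta,\qquad y_i=\sqrt N\,\nu_ig,
\end{equation}
for every pair $(g,H)$ as in the lemma, with $c$ independent of $\eta$. Then $\limsup R_K(\alpha,\delta,\mathcal C)\le\Lambda\alpha$.
\end{corollary}
\begin{proof}
Fix the seed. After sign changes, the event that the output equals a given string is of the form $\{\sum_kf_k\in O\}$. By Lemma \ref{lem} and (\ref{eq:goal}), it satisfies $\Phi(\nu_1)\le\Lambda\Ex\Phi(\nu_0)+(1+\Lambda+c)\eta$. Add over the at most $2^K$ strings that lead to $\Hip_1$, average over the seed, and let $\eta\to0$ after $N\to\infty$.
\end{proof}

\subsection{One sum; shadowing model}
\begin{theorem}\label{th:sh}
Fix $\alpha\in(0,1)$ and $\kappa\in(0,1/2)$, and let $\delta=N^{-\kappa+o(1)}$. If $L\ge2\log_2N+2$, then
\[
\lim R_1(\alpha,\delta,\Csh)=\min(1,\alpha/\kappa).
\]
The bound $\limsup R_1\le\alpha/\kappa$ holds for every $L\ge1$.
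\end{theorem}
\begin{proof}
\emph{Converse.} Fix $a\in(0,\kappa)$ and $\beta=1/(1-a)$. Let $\Gamma_j$ be the points of a unit-rate Poisson process on $(0,\infty)$. Use the cluster prior with
\[
w_j=\rho N^{-a}\,\Gamma_j^{-1/\beta}\,1\{\Gamma_j\le N\},
\]
resetting all weights to zero if their sum exceeds $\epsilon/2$. The sum has mean $\rho/a$, so the reset has probability at most $2\rho/(a\epsilon)$. Without a reset, $y_0$ consists of the terms with $\Gamma_j\le N$ in
\[
y_\infty=\rho N^{1/2-a}\sum_j\Gamma_j^{-1/\beta}g(W_j).
\]
Since $\gamma g=0$, the other terms form a centered series, convergent in $L^2$, with variance at most
\[
\rho^2N^{1-2a}\int_N^\infty t^{2a-2}dt=\frac{\rho^2}{1-2a}.
\]
Choose $\rho$, depending only on $a,\epsilon,\eta$, so that $\prob(|y_0-y_\infty|>\epsilon)\le\eta$. Then $\Ex H(y_\infty)\le\Ex H(y_0)+2\eta$.

By Campbell's formula and $\gamma g=0$, the series $\sum_j\Gamma_j^{-1/\beta}g(W_j)$ has characteristic function
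\[
\exp\int_0^\infty\gamma\big(e^{ist^{-1/\beta}g}-1-ist^{-1/\beta}g\big)\,dt .
\]
This is the L\'evy--Khintchine form of $c_\beta\|g\|_\beta\,\xi$, where $c_\beta>0$ and $\xi$ is standard stable with a skewness that depends on $g$. On the other hand, the conjugate exponent of $\beta$ is $1/a$, so (\ref{eq:ell}) gives $|y_1|\le\sqrt N\delta\|g\|_\beta/a$. By (\ref{eq:pos}) and the bound on the stable density,
\[
\prob(y_\infty\ge y_1)\ge a-\frac{\delta N^a}{a\rho c_\beta}=a-o(1),
\]
uniformly in $g$. (If $\|g\|_\beta=0$ the probability is one.) Since $H$ is nonnegative and nondecreasing, $\Ex H(y_\infty)\ge(a-o(1))H(y_1)$. So (\ref{eq:goal}) holds with $\Lambda=1/a$. Now let $a\uparrow\kappa$.

\emph{Achievability.} Use $T_{\rm D}$ with $a\in(\kappa,1/2)$, $m=\lceil2\log_2N\rceil$ and $w=m^4$. Nodes $i$ and $j$ have the same label with probability $(1-\pi^{-1}\arccos C_{ij})^m$.

Divide the plane into squares of side $rd_0$, with $r=m^{-3}$, and let $N_q$ count the sensors in square $q\in\mathbb Z^2$. Two sensors in one square have different labels with probability at most $cm\sqrt r=cm^{-1/2}$. Now $\|n\|_2^2$ counts the ordered pairs with equal labels. By Markov's inequality, $\|n\|_2^2\ge\frac12\sum_qN_q^2$ with probability at least $1-cm^{-1/2}$. On that event,
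\begin{equation}\label{eq:grid}
\|\C\|_F^2\le\sum_{i,j}C_{ij}\le c\sum_{q,q'}N_qN_{q'}e^{-r|q-q'|}\le cr^{-2}\sum_qN_q^2\le cm^6\|n\|_\beta^2 .
\end{equation}
By (D1), the false alarm probability tends to $a$ uniformly over all positions. It is continuous in $\C$, so the same holds over $\Csh$.

Pairs with $C_{ij}\le1/2$ share a label with probability at most $(2/3)^m\le1/N$. Hence $\Ex\|n\|_2^2\le4\|\C\|_F^2+N\le5\|\C\|_F^2$, and H\"older's inequality gives
\[
\|n\|_\beta\le N^{1-2a}\|n\|_2^{2a}=O_P(N\Neff^{-a}).
\]
By (D2), detection is reliable along any sequence of matrices with
\begin{equation}\label{eq:neff}
\delta\,\Neff^{\,a}/\log^4N\to\infty .
\end{equation}
This includes $\C=\I_N$. Finally, take $a'>a$, run the test with probability $\min(1,\alpha/a')$, and otherwise decide $\Hip_0$. Let $a,a'\downarrow\kappa$.
\end{proof}

Both halves of the proof rest on (\ref{eq:pos}). A power-law clustering of the sensors produces a stable drift that hides the signal, and the test can at best make this drift totally skewed. The dither has exactly that law.

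\subsection{One sum; arbitrary correlation}
\begin{theorem}\label{th:all}
Fix $\alpha\in(0,1)$.
\begin{enumerate}
\item[i)] If $\delta\le(\log N)^{-1-\theta}$ for a fixed $\theta>0$, then $\limsup R_1(\alpha,\delta,\Cany)\le\min(1,2\alpha)$, for every $L\ge1$.
\item[ii)] If $\delta\sqrt N\to\infty$ and $L\ge2$, then $\liminf R_1(\alpha,\delta,\Cany)\ge\min(1,2\alpha)$.
\item[iii)] If $\delta\log N\to\infty$ and $L\ge\log_2N+1$, then $R_1(\alpha,\delta,\Cany)\to1$.
\end{enumerate}
\end{theorem}
\begin{proof}
Part i) is proved in Appendix B. For ii), the test $U_0>0$ has false alarm probability $1/2$. At $\C=\I_N$, $U_0$ has mean $|\ve h|^2/2$ and variance $N+|\ve h|^2$, so detection is reliable. Run this test with probability $\min(1,2\alpha)$.

For iii), use $T_{\rm D}$ with $a<\min(\alpha,1/2)$, $m=\lfloor\log_2N\rfloor$ and $w=2^{ma}\sqrt{\delta/m}$. Let $F(v)=2^mn_v/N$, with norms taken under the uniform law on $\{\pm1\}^m$. Then
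\begin{equation}\label{eq:F}
w\|n\|_\beta=N\sqrt{\delta/m}\,\|F\|_\beta .
\end{equation}
The Fourier coefficients of $F$ of degree two are $X_{ij}/N$, where $X_{ij}=\sum_k\sigma_k(i)\sigma_k(j)$. Bonami's inequality \cite{odonnell} states that $\sum_S(\beta-1)^{|S|}\hat F(S)^2\le\|F\|_\beta^2$. Thus
\begin{equation}\label{eq:bon}
N\|F\|_\beta\ge(\beta-1)\Big(\sum_{i<j}X_{ij}^2\Big)^{1/2}.
\end{equation}
Let $Y=\langle\ve u(1),\ve u(2)\rangle$. We have $\Ex X_{12}Y=\frac2\pi\|\C\|_F^2$, $\|Y\|_2=\|\C\|_F$ and $\|Y\|_4\le3\|\C\|_F$. Also $\|X_{12}\|_2\le\|\C\|_F$, because $|\frac2\pi\arcsin t|\le|t|$. Splitting $\Ex X_{12}Y$ according to whether $|X_{12}|>\|\C\|_F/2$, we get
\[
\frac2\pi\le\frac12+3\,\prob\big(|X_{12}|>\|\C\|_F/2\big)^{1/4}.
\]
So this probability is bounded below by a universal constant. The fraction of pairs $i<j$ with $|X_{ij}|>\|\C\|_F/2$ has variance $O(1/m)$, since disjoint pairs are independent. By (\ref{eq:F}) and (\ref{eq:bon}), $w\|n\|_\beta\ge c\sqrt{\delta m}\,\|\C\|_F$ with probability $1-O(1/m)$, uniformly in $\C$. Hence (D1) applies.

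At $\C=\I_N$ we have $\Ex\|F\|_2^2\le1+2^m/N\le2$. So (\ref{eq:F}) is $o_P(N\delta)$, and (D2) applies.
\end{proof}

Any rule that compares a sum of transformed local $p$-values with a threshold is a one-sum test. Part i) therefore covers the Fisher, Cauchy, harmonic mean and stable rules, with any fixed weights and any threshold that is valid over $\Cany$.

\subsection{Several sums}
\begin{theorem}\label{th:K}
Fix $K\ge2$, $\alpha\in(0,1/16]$ and $t>0$, and let $\delta=t/\sqrt N$. For every $L\ge1$,
\begin{equation}\label{eq:K}
\limsup R_K(\alpha,\delta,\Csh)\le4\alpha\Big(e+\frac{2et}{\sqrt{K-1}}\Big)^{K-1}.
\end{equation}
Moreover, let $d=\min(K-1,\lceil\log(1/\alpha)\rceil)$ and $t^*=\sqrt d\,\alpha^{-1/d}$.
\begin{enumerate}
\item[i)] If $t\le t^*/100$, then $\limsup R_K(\alpha,\delta,\Csh)\le1/2$, for every $L\ge1$.
\item[ii)] If $L\ge K+1$, then $\liminf R_K(\alpha,\delta,\Cany)\ge1-8t^*/t$.
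\end{enumerate}
\end{theorem}
\begin{proof}
The bound (\ref{eq:K}) is proved in Appendix C. Put $A=\log(1/\alpha)$. If $d<A/4$, then $d=K-1$ and $\alpha^{1/d}<e^{-4}$. For $t\le t^*/100$ the right side of (\ref{eq:K}) is then at most $4(e^{-3}+e/50)^d<1/2$. If $d\ge A/4$, then $t\le t^*/100$ implies $t^2\le A$. The classical second moment bound \cite{ingster}, which is Cauchy--Schwarz applied to the likelihood ratio, gives for any test
\begin{equation}\label{eq:chi}
R_K^2\le\alpha(\gamma\ell^2)^N=\alpha(\cosh\delta)^N\le\alpha e^{t^2/2}\le\sqrt\alpha\le1/4 .
\end{equation}

For ii), use $T_{\rm SN}$ with $\lambda=et^*$. Its level is at most $\alpha$ by (\ref{eq:sn}). At $\C=\I_N$ we have $\Ex\big|T_{\rm SN}-|\ve h|^2/2\big|\le(1+\lambda)\sqrt{N+|\ve h|^2}$. By Markov's inequality, the miss probability is at most $2(1+\lambda)/t+o(1)\le8t^*/t+o(1)$, uniformly over $|\ve h|^2\ge t\sqrt N$.
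\end{proof}

\subsection{Communication resources analysis}
If one consensus run takes $N_{it}$ transmissions per node, a $K$-sum test takes at most $KN_{it}$. Table \ref{tab} shows what each budget achieves. The first row follows from the central limit theorem for $T_{\rm MP}$ and from (\ref{eq:chi}).

\begin{table}[h]
\centering
\begin{tabular}{|l|c|c|c|}
\hline
Knowledge of $\C$ & Sums & Required $\delta$ & Statistic\\ \hline
Known, $\C=\I_N$ & $1$ & $\asymp\sqrt{\log(1/\alpha)/N}$ & L-MP\\
$\C\in\Csh$ & $1$ & $N^{-\alpha/0.9+o(1)}$ & $T_{\rm D}$\\
$\C\in\Cany$ & $1$ & $(\log N)^{-1+o(1)}$ & $T_{\rm D}$\\
$\C\in\Csh$ or $\Cany$ & $K\ge2$ & $\asymp\sqrt{d/N}\,\alpha^{-1/d}$ & $T_{\rm SN}$\\ \hline
\end{tabular}
\caption{SNR per sensor needed for detection probability $0.9$, for fixed $\alpha\le1/16$ and $K$, as $N\to\infty$, with $L$ as in the theorems.}
\label{tab}
\end{table}

A second sum restores the rate $N^{-1/2}$, but with a factor $1/\alpha$. Relative to the first row, the loss is of order $\sqrt{d/A}\,e^{A/d}$, where $A=\log(1/\alpha)$. It stays bounded as $\alpha\to0$ if and only if $K$ is at least of order $A$. For example, at $\alpha=10^{-4}$ the values of $t^*$ for $K=2,3,5,11$ are about $10^4$, $141$, $20$ and $7.9$.

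\section{Application to spectrum sensing}
In the cognitive radio problem of \cite[Sec.~V]{maya}, the secondary users lie beyond the primary range under $\Hip_1$, so all entries of $\ve\mu$ are negative. Our converses used random signs, and one may hope that knowing the signs avoids the loss. It does not, even if the signal is completely known.

\begin{corollary}
Theorem \ref{th:sh} remains true if the alternative is the single vector $\ve h=-\sqrt\delta\,(1,\dots,1)^T$ with $\delta=N^{-2\kappa+o(1)}$.
\end{corollary}
\begin{proof}
Now $\ell=e^{-\sqrt\delta x-\delta/2}$, and its Hermite expansion gives $\|\ell-1\|_q\le3\sqrt{q\delta}$ in place of (\ref{eq:ell}). Thus $\nu_1$ is again eventually $\epsilon$-close, and the converse holds with $\sqrt\delta$ in place of $\delta$. For achievability, replace $x_k^2-1$ by $-x_k$ in $T_{\rm D}$. The sum $-\sum_kx_k$ has variance $\sum_{i,j}C_{ij}$, which is bounded in (\ref{eq:grid}), so the false alarm probability still tends to $a$. Under the alternative its mean is $N\sqrt\delta$, while the noise and the dither are $O_P(m^4N^{1-a})$.
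\end{proof}

With known $\C=\I_N$, this signal is detected once $N\delta\to\infty$. With unrestricted positions, one sum and $\alpha=0.01$, reliable detection needs $\delta=N^{-0.02+o(1)}$. The loss comes from not knowing how clustered the users are. If a bound $\|\C\|_F^2\le cN$ is available in advance, (\ref{eq:mp}) shows that a conservative L-MP threshold keeps the rate $N^{-1/2}$. Without such a bound, $T_{\rm SN}$ controls the false alarm probability exactly at every network size.

\section{Concluding remarks}
For Gaussian data, the one-run cost of the L-MP detector relies on a threshold supplied from outside. If the level must hold for all sensor positions, the best one-sum test needs an SNR of $N^{-\alpha+o(1)}$ for reliable detection at level $\alpha<1/2$. If it must hold for all correlations, the best test needs $(\log N)^{-1+o(1)}$. Order $\log(1/\alpha)$ thresholded sums recover the known-correlation sensitivity up to a constant.

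These results are limits for fixed $\alpha$ and $K$. Because of the factor $\log^4N$ in (\ref{eq:neff}), the dithered test establishes sharpness but is not a design for small networks. The converses concern decisions based on thresholded sums, and do not cover protocols that also use intermediate consensus states or other messages between neighbors. The exact order of the critical SNR inside the factor $(\log N)^{o(1)}$ in Theorem \ref{th:all} remains open.

\appendices
\section{Proof of Lemma 1}
Constants $c$ depend only on $K$. We choose a small $\lambda\in(0,1)$, then a large $M\ge4/\lambda^2$, then a large integer $n$, and finally a small $\epsilon\le\lambda$. Write $S=\sum_kf_k(z_k)$. We use Esseen's inequality \cite{esseen}: if $X_k$ are independent real variables and $X_k'$ are independent copies, then for $r>0$,
\begin{equation}\label{eq:esseen}
\sup_x\prob\Big(x\le\sum_kX_k\le x+r\Big)\le c\,r\Big(\sum_k\Ex\min\big((X_k-X_k')^2,r^2\big)\Big)^{-1/2}.
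\end{equation}

\subsection{Truncation and anti-concentration}
Let $m_k^i$ be a median under $\gamma$ of the $i$-th coordinate $f_k^i$. Let $\tau_i$ be the least $\tau\ge0$ with $\sum_k\gamma(|f_k^i-m_k^i|>\tau)\le M$, and let $I=\{i:\tau_i>0\}$. For $i\in I$ we have $\sum_k\gamma(|f_k^i-m_k^i|\ge\tau_i)\ge M$.

Let $A_k=\bigcup_i\{|f_k^i-m_k^i|>\tau_i\}$ if this set has measure at most $1/M$, and $A_k=\R^L$ otherwise. Then $p_k=\gamma(A_k)$ satisfies $\sum_kp_k\le KM^2$. When $A_k\ne\R^L$, subtract from $f_k$ its conditional mean on $A_k^c$, and translate $O$ and the medians accordingly. Put
\[
s_k=f_k1_{A_k^c},\qquad b_k=f_k1_{A_k}.
\]
Then $\gamma s_k=0$ and $|s_k^i|\le2\tau_i$, so $s_k$ takes values in the coordinate subspace $\R^I$. Rescale each coordinate $i\in I$ so that $M\tau_i^2+\sum_k\gamma(s_k^i)^2=1$. This gives
\begin{equation}\label{eq:small}
|s_k|\le cM^{-1/2},\qquad\sum_k\gamma|s_k|^2\le K,\qquad\sum_kp_k\,\gamma|s_k|^2\le K/M .
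\end{equation}

Apply (\ref{eq:esseen}) to $X_k=f_k^i$ under $\gamma$, with $i\in I$ and $r\ge\lambda\ge2\tau_i$. Restricting both copies to $A_k^c$ shows that the $k$-th expectation is at least $2(1-p_k)\gamma(s_k^i)^2\ge\gamma(s_k^i)^2$. By the definition of a median it is also at least $\frac12\tau_i^2\gamma(|f_k^i-m_k^i|\ge\tau_i)$. The sum of the expectations is therefore at least $1/3$. Hence $H_0(y)=\gamma^{\otimes N}(S+y\in O)$ satisfies
\begin{equation}\label{eq:lip}
|H_0(y)-H_0(y')|\le c(|y-y'|+\lambda),\qquad y,y'\in\R^I.
\end{equation}

\subsection{Replacement of the summands}
Let $\Psi(x)=\prob(x+\lambda U\in O)$, where $U$ has a fixed smooth density supported in $[-1,1]^I$. Let $Y=\sum_k(b_k(z_k')+Z_k)$, where $z_k'\sim\gamma$ and $Z_k\sim\N(0,\gamma(s_ks_k^T))$ are all independent. Put $g=N^{-1/2}\sum_ks_k$. For an $\epsilon$-close $\nu$, with $S$ drawn under $\nu^{\otimes N}$, we claim that
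\begin{equation}\label{eq:swap}
\Ex\sup_y\Big|\Ex[\Psi(S+y)\mid\nu]-\Ex[\Psi(Y+\sqrt N\nu g+y)\mid\nu]\Big|\le\lambda .
\end{equation}

Given $\nu$, replace $f_k(z_k)$ by $b_k(z_k')+V_k$, where $V_k=Z_k+\nu s_k$, one index at a time. At each step, averaging over the other summands turns $\Psi$ into a function $\psi$. It is a mixture of indicators of orthants, and its first three derivatives along $\R^I$ are bounded by $c\lambda^{-3}$. Since $s_k$ and $b_k$ have disjoint supports, $\psi(f_k)=\psi(b_k)+\psi(s_k)-\psi(0)$. The error of step $k$ is thus at most the sum of
\begin{align*}
E_1&=|(\nu-\gamma)\psi(b_k)|,\qquad E_2=|\nu\psi(s_k)-\Ex\psi(V_k)|,\\
E_3&=\big|\Ex[\psi(b_k(z_k')+V_k)-\psi(b_k(z_k'))-\psi(V_k)+\psi(0)]\big|,
\end{align*}
with expectations conditional on $\nu$. The following bounds hold for all such $\psi$ at once. We use that (\ref{eq:close}) implies $\Ex|(\nu-\gamma)\phi|\le\epsilon(\gamma|\phi|+2\sup|\phi|/N)$ for bounded $\phi$.

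First, $E_1\le2\sup_{O'}|(\nu-\gamma)(A_k\cap\{f_k\in O'\})|$, the supremum being over orthants. In each coordinate take $\R$, $\emptyset$, and the open and closed half-lines at the $j/n$-quantiles of $f_k^i$ on $A_k$, $0<j<n$. Their products are at most $(2n)^K$ orthants. Every $O'$ lies between two of them whose events in $A_k$ differ in $\gamma$-measure by at most $Kp_k/n$. Hence the expected supremum is at most $Kp_k/n+(2n)^K\epsilon(p_k+1/N)$. The sum over $k$ is at most $cM^2(1/n+n^K\epsilon)$.

Second, $s_k$ under $\nu$ and $V_k$ have the same mean. Taylor's formula and (\ref{eq:small}) give
\[
E_2\le c\lambda^{-3}\Big(\|(\nu-\gamma)(s_ks_k^T)\|_F+|\nu s_k|^2+M^{-1/2}(\nu+\gamma)|s_k|^2\Big).
\]
For a coordinate $s$ of $s_k$, with $v=\gamma s^2$, we have $(\nu s)^2\le|\nu s^2-v|+\sqrt v\,|\nu s|$. This is clear if $|\nu s|\le\sqrt v$, and otherwise follows from $(\nu s)^2\le\nu s^2$. Hence $\Ex(\nu s)^2\le c\epsilon(v+1/N)$. The expected sum over $k$ of the bounds on $E_2$ is at most $c\lambda^{-3}(\epsilon+M^{-1/2})$.

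Third, the expression in $E_3$ vanishes unless $z_k'\in A_k$, and $Z_k$ is centered. So $E_3\le c\lambda^{-3}p_k(|\nu s_k|+\gamma|s_k|^2)$. By (\ref{eq:small}), the expected sum is at most $c\lambda^{-3}(M^2\epsilon+1/M)$.

Choosing $M$, $n$ and $\epsilon$ in this order proves (\ref{eq:swap}).

\subsection{Removal of the smoothing}
Let $y_I$ be the projection of $y$ on $\R^I$, let $\ve e$ be the indicator vector of $I$, and set $H(y)=\prob(Y+y_I\in O)$. Since $O$ is increasing, $1_O(x-\lambda\ve e)\le\Psi(x)\le1_O(x+\lambda\ve e)$. So (\ref{eq:swap}) with $\nu=\gamma$ gives
\[
H_0(y_I-2\lambda\ve e)-\lambda\le H(y)\le H_0(y_I+2\lambda\ve e)+\lambda .
\]
Thus $H$ also satisfies (\ref{eq:lip}), with a larger constant. For general $\nu$, the same argument places $\Phi(\nu)$ between the two values $H(\sqrt N\nu g\pm2\lambda\ve e)$, up to an error with mean at most $\lambda$. Parts i) and ii) follow once $c\lambda\le\eta$.

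Finally, Cauchy--Schwarz gives $\gamma(gg^T)\preceq\sum_k\gamma(s_ks_k^T)$. Hence $\gamma|g|^2\le K$, and $Y$ has the law of $Z+Y'$ with $Y'$ independent of $Z$. Take $\mathcal O=\{y:y_I+Y'\in O\}$. \hfill$\square$

\section{Proof of the converse in Theorem 2}
We construct one null prior under which the drift is nearly Gaussian, and much larger than the signal, for every $g$. A single latent factor would give heavy tails to the high Hermite degrees of $g$. We therefore use a separate component for each degree.

Choose $D>28/\theta$ such that $B=e^D$ is an integer. Constants $c,c_0$ depend only on $D$. Put
\[
j_0=\lceil\log N\rceil,\qquad\lambda^2=c_0\,j_0^{1+28/D},\qquad\lambda_i=\lambda\,i^{-14/D}.
\]
Then $\delta\lambda^2\to0$. Let $g=\sum_{j\ge1}g_j$ be the Hermite decomposition, $A_j=\sqrt{j!}\,\|g_j\|_2$, and $\bar g=\sum_{j\le j_0}g_j$.

\subsection{The components}
For $i\in[1:j_0]$, let $r=\lceil i/D\rceil$ and $n=rB^5$. Let $v\in\R^n$ have independent entries, equal to $\sqrt D/\lambda_i$ with probability $B^{-3}$ and to $0$ otherwise. For $c_0$ large enough, $|v|^2\le nD/\lambda_i^2\le1/9$ for all $i\le j_0$. Let $W_0,\dots,W_n$ be iid with law $\gamma$. Define $\pi_i$ as the conditional law, given $W_1,\dots,W_n$, of
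\[
\sum_{s=1}^nv_sW_s+\sqrt{1-|v|^2}\,W_0 .
\]
Then $\Ex\pi_i=\gamma$. Given their vectors $v$, sensors drawn from $\pi_i$ are jointly Gaussian and iid in time, with unit variances and correlations $\langle v,v'\rangle$. So (\ref{eq:null}), with independent copies of such components, is a null prior for $\Cany$.

Write $g_j$ as the multiple Wiener integral of a symmetric tensor $\tau$, so that $A_j=j!\,|\tau|$. Then $\pi_ig_j$ is the multiple integral of $\tau\otimes\Ex v^{\otimes j}$ with respect to $(W_1,\dots,W_n)$. In particular, different degrees are orthogonal, and for an independent copy $v'$ of $v$,
\begin{equation}\label{eq:two}
\Ex(\pi_ig_j)^2=\|g_j\|_2^2\,\Ex\langle v,v'\rangle^j .
\end{equation}
The supports of $v$ and $v'$ meet in exactly $r$ points with probability at least $(n/r)^rB^{-6r}(1-B^{-6})^n\ge e^{-(D+1)r}$. In that case $\langle v,v'\rangle\ge i/\lambda_i^2$. Using $r\le i/D+1$ and $(i/e)^i\ge i!/(3\sqrt i)$, we obtain
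\begin{equation}\label{eq:low}
\|\pi_ig_i\|_2\ge c^{-1}e^{-i/D}A_i\lambda_i^{-i}.
\end{equation}

By the diagram formula \cite{janson}, $\Ex(\pi_ig_j)^4$ is a sum over the pairings of four groups of $j$ indices with no pair inside a group. There are $j!^4/\prod_{p<q}n_{pq}!$ pairings with $n_{pq}$ pairs between groups $p$ and $q$. Each contributes a full contraction of four copies of $\tau$ times $\Ex\prod_{p<q}\langle v^p,v^q\rangle^{n_{pq}}$, where $v^1,\dots,v^4$ are independent copies of $v$. The contraction is at most $|\tau|^4$ in absolute value, by Cauchy--Schwarz. The inner products are nonnegative and $\sum_{p<q}n_{pq}=2j$. Hence
\[
\Ex(\pi_ig_j)^4\le A_j^4\lambda_i^{-4j}\,\Ex\exp\Big(\lambda_i^2\sum_{p<q}\langle v^p,v^q\rangle\Big).
\]
The last expectation factors over the $n$ coordinates. A coordinate shared by two, three or four of the vectors contributes $B$, $B^3$ or $B^6$. So each factor is at most $1+6B^{-5}+4B^{-6}+B^{-6}\le1+11B^{-5}$, and the product is at most $e^{11r}$. Thus, for all $j$,
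\begin{equation}\label{eq:up}
\|\pi_ig_j\|_4\le c\,e^{3i/D}A_j\lambda_i^{-j}.
\end{equation}

\subsection{The prior and its drift}
Fix a large $b\ge1$ and put $\rho=\epsilon/(2D)$. For each $i\le j_0$ use $b_i=\lceil be^{22i/D}\rceil$ independent copies of $\pi_i$, each with weight $\rho e^{-i/D}/b_i$. The total weight is at most $\epsilon/2$, and the prior does not depend on $g$.

The variable $X=\nu_0\bar g$ is a sum of independent centered terms. Let $\sigma^2$ be its variance. Keeping only the degree $j$ in the copies of $\pi_j$, and using (\ref{eq:low}), we find
\begin{equation}\label{eq:Aj}
A_j\le c\,\sigma\rho^{-1}\sqrt b\;e^{13j/D}\lambda_j^{\,j},\qquad j\le j_0 .
\end{equation}
Insert this in (\ref{eq:up}). Since $(ei/j)^j\le e^i$,
\[
\|\pi_i\bar g\|_4\le c\,\sigma\rho^{-1}\sqrt b\;e^{3i/D}\sum_je^{-j/D}(ei/j)^{14j/D}\le c\,\sigma\rho^{-1}\sqrt b\;e^{17i/D}.
\]
The fourth moments of the terms of $X$ therefore add up to at most
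\[
c\,\sigma^4b^2\sum_ib_i^{-3}e^{64i/D}\le c\,\sigma^4/b .
\]
If $\sigma>0$, Cauchy--Schwarz and the Berry--Esseen theorem show that $X/\sigma$ is within $cb^{-1/2}$ of a standard Gaussian in Kolmogorov distance. Choose $b$ so that this is at most $\eta$.

The expansion of $\ell$ has no term of degree one, so (\ref{eq:Aj}) gives
\[
|\nu_1\bar g|\le\sum_{j=2}^{j_0}\frac{\delta^{j/2}A_j}{j!}\le c\,\sigma\rho^{-1}\sqrt b\;\delta\lambda^2=o(1)\,\sigma .
\]
Hence $\prob(X\ge\nu_1\bar g)\ge1/2-2\eta$ for large $N$, uniformly in $g$. This also holds if $\sigma=0$, since then $\bar g=0$. As $H$ is nondecreasing,
\[
\Ex H(\sqrt NX)\ge(1/2-2\eta)\,H(\sqrt N\nu_1\bar g).
\]

It remains to restore the high degrees. By (\ref{eq:two}) and $|v|^2\le1/9$, we have $\|\nu_0(g-\bar g)\|_2\le3^{-j_0}\le1/N$. Also $|\nu_1(g-\bar g)|\le\sum_{j>j_0}\delta^{j/2}\le1/N$ for large $N$. By Lemma \ref{lem} i), replacing $\bar g$ by $g$ changes each side of the last display by at most $\eta+o(1)$. This proves (\ref{eq:goal}) with $\Lambda=2$. \hfill$\square$

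\section{Proof of the converse in Theorem 3}
Put $\varsigma=1+2t/\sqrt{K-1}$, $s=\sqrt{\varsigma^2-1}$ and $\Lambda=4(e\varsigma)^{K-1}$. By Corollary \ref{cor}, it suffices to prove (\ref{eq:goal}). Let $G$ be a standard Gaussian vector in $\R^K$.

\subsection{A Gaussian inequality for polyhedra}
We first show that if $P\subset\R^K$ is an intersection of at most $K$ half-spaces and $|v|\le2t$, then
\begin{equation}\label{eq:poly}
\prob(G+v\in P)\le\Lambda\,\prob(\varsigma G\in P).
\end{equation}
There is a unit vector whose inner products with all inward normals are nonnegative. Indeed, if the normals form a basis we can prescribe these products, and otherwise we take a vector orthogonal to all of them. Every section of $P$ in that direction is an upper half-line, a line or empty. Write $v=(v_\parallel,v_\perp)$ accordingly.

In the $K-1$ transverse coordinates, the ratio of the two densities is at most $\varsigma^{K-1}\exp(|v_\perp|^2/(2s^2))$. Along a half-line starting at $x$, the ratio of probabilities is $Q(x-v_\parallel)/Q(x/\varsigma)$, where $Q$ is the Gaussian tail. This is at most $1$ unless $x/\varsigma\le|v_\parallel|/(\varsigma-1)$. Since $Q(u)\ge e^{-u^2}/4$ for $u\ge0$, the ratio is always at most $4\exp(v_\parallel^2/(\varsigma-1)^2)$. Multiplying the two bounds, and using $s\ge\varsigma-1$ and $|v|^2/(\varsigma-1)^2\le K-1$, proves (\ref{eq:poly}).

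\subsection{The prior and its drift}
Fix a large integer $M$, and draw $i$ uniformly from $[1:M]$. Use the cluster prior with $b=M^{4i+2}$ groups, each of weight $s/\sqrt{Nb}$. The total weight tends to zero with $N$, and
\[
y_0=\frac s{\sqrt b}\sum_{j=1}^bg(W_j).
\]
By Lemma \ref{lem} i), mollifying $H$ at scale $\epsilon$ gives a function $\tilde H$ with $|\tilde H-H|\le\eta$, whose first three derivatives are bounded in terms of $K$ and $\epsilon$. Constants $c'$ below depend only on $K,t,\epsilon$.

Split $g=g^{\rm lo}+g^{\rm mid}+g^{\rm hi}$ according to whether $|g|$ lies in $[0,M^{2i}]$, $(M^{2i},M^{2i+2}]$ or $(M^{2i+2},\infty)$. Since $\gamma g=0$, each part can be centered in $y_0$. The high part contributes at most $2s\sqrt b\,K/M^{2i+2}\le c'/M$ in $L^1$. The middle ranges are disjoint for different $i$, so the middle part contributes at most $s\sqrt{K/M}$ in $L^2$ after averaging over $i$. For the low part, let $\Sigma_i={\rm Cov}(g^{\rm lo})$. Replacing its summands by Gaussians one at a time changes the expectation of $\tilde H$ by at most $c'M^{2i}/\sqrt b=c'/M$. Therefore
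\begin{equation}\label{eq:c1}
\big|\Ex\tilde H(y_0)-\Ex\tilde H(s\Sigma_i^{1/2}G)\big|\le c'M^{-1/2}.
\end{equation}

For the alternative, (\ref{eq:ell}) gives $\sqrt N\|\ell-1\|_q\le qt$ for $q=2,4$ and large $N$. By Cauchy--Schwarz, the vector $\sqrt N\gamma((\ell-1)g^{\rm lo})$ has inner product at most $2t\sqrt{u^T\Sigma_iu}$ with every $u$. It thus equals $\Sigma_i^{1/2}v_i$ for some $|v_i|\le2t$. By H\"older's and Markov's inequalities,
\begin{equation}\label{eq:c2}
|y_1-\Sigma_i^{1/2}v_i|\le4t\sqrt K\,\gamma(|g|>M^{2i})^{1/4}\le c'/M .
\end{equation}

Since $\Sigma_i\preceq\gamma(gg^T)$, we can write $Z=\Sigma_i^{1/2}G+Z'$ with $Z'$ independent of $G$. The random set $P=\{x:\Sigma_i^{1/2}x+Z'\in\mathcal O\}$ is independent of $G$, and is empty or an intersection of at most $K$ half-spaces. For each $i$, (\ref{eq:poly}) and $1+s^2=\varsigma^2$ give
\[
H(\Sigma_i^{1/2}v_i)=\prob(G+v_i\in P)\le\Lambda\,\prob(\varsigma G\in P)=\Lambda\,\Ex H(s\Sigma_i^{1/2}G).
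\]
Average over $i$ and apply (\ref{eq:c1}) and (\ref{eq:c2}), with $M$ so large that the errors in $\tilde H$ are at most $\eta$. This gives $H(y_1)\le\Lambda\Ex H(y_0)+3(1+\Lambda)\eta$, as required. \hfill$\square$

\end{document}
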